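# Convergence of a nonmonotone trust-region line search method with safeguarded BFGS updates on Kurdyka–Łojasiewicz functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ahookhosh, Amini and Peyghami proved that their nonmonotone trust-region line search method satisfies $\liminf\|\nabla f(x_k)\|=0$ when the model matrices are uniformly bounded and uniformly positive definite. We remove both matrix assumptions for a safeguarded full-memory BFGS update. We show that the iterates have finite length and converge to a stationary point whenever $f$ is a $C^2$ Kurdyka–Łojasiewicz function, for example an analytic one, with a bounded level set. We use a standard subproblem solver, steps bounded by a multiple of the gradient norm, and a radius that is enlarged by a fixed factor after very successful iterations. In the same setting, for the plain BFGS update with skipping, we keep uniform positive definiteness, drop the upper bound, and prove that the whole gradient sequence tends to zero. In that case the iterates converge if finitely many updates are skipped or if the Łojasiewicz exponent is below $3/4$.

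*Keywords:* Unconstrained optimization; Trust-region method; Nonmonotone line search; BFGS update; Kurdyka–Łojasiewicz inequality

## 1. Introduction

Consider the problem
$$\text{minimize } f(x),\qquad x\in\mathbf R^n, \tag{1}$$
where $f$ is twice continuously differentiable. Write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$, and let $\|\cdot\|$ be the Euclidean norm. A trust-region method takes as its trial step $d_k$ an approximate solution of
$$\text{minimize } m_k(d)=f_k+g_k^Td+\tfrac12d^TB_kd\quad\text{subject to } \|d\|\le\delta_k. \tag{2}$$

Nocedal and Yuan [2] proposed backtracking along a rejected step, so that (2) need not be solved again. Ahookhosh, Amini and Peyghami [1] combined this idea with a relaxed form of the nonmonotone rule of Grippo, Lampariello and Lucidi [3]. Their main result [1, Theorem 3.5] is that $\liminf\|g_k\|=0$ if the level set is bounded, $\|d_k\|\le c_1\|g_k\|$, and the eigenvalues of all $B_k$ lie in a fixed compact subinterval of $(0,\infty)$. Their implementation uses the BFGS formula, which does not come with such bounds.

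Weaker matrix assumptions have been studied for a long time. Powell [4] showed that linear growth of $\|B_k\|$ suffices for $\liminf\|g_k\|=0$ in trust-region methods. Complexity bounds for unbounded matrices are given in [5]. Rieussec and Bastin [6] treat a wide class of radius rules, and obtain the lower limit for growing matrices and the full limit for bounded ones. For BFGS with line searches, the basic tools are the trace estimates of Powell [7] and Byrd and Nocedal [8]. The unmodified method can fail on nonconvex functions [9], and Li and Fukushima [10] recovered $\liminf\|g_k\|=0$ by modifying the gradient difference.

Convergence of the iterates is usually derived from the Kurdyka–Łojasiewicz (KL) inequality [11,12]. The standard argument needs an angle condition or a relative error condition at every iteration, and so do its nonmonotone versions [13,14]. In the variable metric theory of Frankel, Garrigos and Peypouquet [15], such a condition comes from a bounded ratio between the upper and lower spectral bounds of the metrics. Wang, Fadili and Ochs [16] obtain rates under the KL property for regularized SR1 methods, which have a different update and a different globalization. We know of no earlier theorem that gives convergence of the iterates of a full-memory BFGS method on nonconvex KL functions without spectral bounds on its matrices.

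In this paper we prove such a theorem for the method of [1]. We keep the bounded level set and the bound $\|d_k\|\le c_1\|g_k\|$, which the solver can enforce. We require a standard solver and a fixed enlargement of the radius after very successful iterations. For KL functions we then obtain the following results.

* With a safeguarded BFGS update of Li–Fukushima type, and no assumption on the matrices beyond $B_0\succ0$, the iterates have finite length and converge to a stationary point. Given a Łojasiewicz exponent, the rates are those of [12]. For analytic functions, convergence persists when the safeguard tends to zero logarithmically.
* With the plain BFGS update used in [1], uniform positive definiteness alone gives $\|g_k\|\to0$. The iterates converge if finitely many updates are skipped or if the exponent is below $3/4$.

The idea of controlling most iterations through the trace is due to [7,8]. The difficulty is that the remaining iterations may travel almost along a level set and may also shrink the radius. We control both effects with one potential, and then bound the length of the path on each dyadic range of function values.

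Section 2 states the algorithm and its basic properties. Section 3 contains the convergence analysis. Section 4 shows that linear growth of the matrices alone would not suffice, and Section 5 concludes.

## 2. The trust-region line search algorithm and its properties

Fix an integer $N\ge0$ and $\eta_{\max}\in[0,1)$. As in [1], let
$$R_k=\eta_kf_{l(k)}+(1-\eta_k)f_k,\qquad f_{l(k)}=\max_{0\le j\le m(k)}f_{k-j},$$
where $0\le\eta_k\le\eta_{\max}$ and $0\le m(k)\le\min\{k,N\}$. Put
$$\mathrm{pred}_k=m_k(0)-m_k(d_k),\qquad \hat\rho_k=\frac{R_k-f(x_k+d_k)}{\mathrm{pred}_k}.$$

**Algorithm 1.**

1. *Initialization.* Choose $x_0$, $B_0\succ0$, $0<\delta_0\le\bar\delta$, $0<\mu_1\le\mu_2<1$, $\rho\in(0,1)$, $\beta\in(0,\frac12)$, $\bar\alpha>0$, $c_0>0$ and $\gamma>1$. Set $k=0$.
2. *Termination.* If $g_k=0$, stop.
3. *Trial step.* Compute an approximate solution $d_k$ of (2).
4. *Acceptance.* If $\hat\rho_k\ge\mu_1$, set $\alpha_k=1$. Otherwise let $\alpha_k$ be the largest $\alpha\in\{\bar\alpha,\rho\bar\alpha,\rho^2\bar\alpha,\dots\}$ with
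$$f(x_k+\alpha d_k)\le R_k+\beta\alpha g_k^Td_k. \tag{3}$$
Set $s_k=\alpha_kd_k$ and $x_{k+1}=x_k+s_k$.
5. *Radius.* If $\hat\rho_k<\mu_1$, set $\delta_{k+1}=\min\{c_0\|s_k\|,\delta_k\}$. If $\mu_1\le\hat\rho_k<\mu_2$, set $\delta_{k+1}=\delta_k$. If $\hat\rho_k\ge\mu_2$, choose $\delta_{k+1}\in[\min\{\gamma\delta_k,\bar\delta\},\bar\delta]$.
6. *Matrix.* Choose $B_{k+1}\succ0$, increase $k$ by one and go to Step 2.

This is the algorithm of [1], except that the enlargement in Step 5 is optional there. We assume throughout that the run is infinite.

With $y_k=g_{k+1}-g_k$, the BFGS formula is
$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{z_kz_k^T}{z_k^Ts_k}. \tag{4}$$
It preserves positive definiteness when $z_k^Ts_k>0$. We consider two versions.

* **Safeguarded update** (compare [10]). Given $\tau_k>0$, apply (4) with
$$z_k=y_k+\max\{0,\ \tau_k-y_k^Ts_k/\|s_k\|^2\}\,s_k .$$
* **Plain update** (used in [1, Section 4]). Apply (4) with $z_k=y_k$ if $y_k^Ts_k>0$, and set $B_{k+1}=B_k$ otherwise.

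The assumptions of [1] are the following.

**(H1)** The level set $L(x_0)=\{x:f(x)\le f_0\}$ is bounded.

**(H2)** There is $m>0$ with $B_k\succeq mI$ for all $k$.

**(H3)** $\sup_k\|B_k\|<\infty$.

We never assume (H3), and we assume (H2) only where stated. Define
$$u_k=-g_k^Td_k,\qquad b_k=\frac{\|B_kd_k\|^2}{d_k^TB_kd_k},\qquad r_k=\frac{\|g_k\|}{\delta_k},\qquad h_k=1+b_k+r_k .$$
Our conditions on the steps and the matrices are as follows.

**(H4)** There are $c_1,\kappa>0$ such that, for all $k$,
$$\|d_k\|\le\min\{\delta_k,c_1\|g_k\|\},\qquad \mathrm{pred}_k\ge\kappa u_k,\qquad u_k\ge\kappa\|g_k\|\min\Big\{\delta_k,\frac{\|g_k\|}{1+b_k}\Big\}.$$

**(H5)** There are $Q>0$ and a set $U$ of indices such that
$$\operatorname{tr}B_{k+1}\le\operatorname{tr}B_k-b_k+Q\qquad(k\in U). \tag{5}$$
Every $k\notin U$ satisfies $B_{k+1}=B_k$, and all but finitely many $k\notin U$ satisfy $\hat\rho_k\ge\mu_2$.

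**Remark 2.1.** The hypotheses of [1, Theorem 3.5] imply (H4) and (H5). Under (H3), conditions (11) and (12) of [1] bound both $\mathrm{pred}_k$ and $u_k$ below by a multiple of $\|g_k\|\min\{\delta_k,\|g_k\|\}$. This in turn is at least a multiple of $\|g_k\|\|d_k\|\ge u_k$. Moreover, (5) holds for every $k$ with $Q=(n+1)\sup_k\|B_k\|$.

Below, $c$ and $C$ denote positive constants that may change from line to line. They may depend on the run, but not on the running indices. Under (H1), let $M>0$ bound $\|\nabla^2f\|$ on a closed ball containing all points within distance $\max\{1,\bar\alpha\}\bar\delta$ of $L(x_0)$.

**Lemma 2.1.** *Let $d_k$ be the exact solution, the Cauchy point, the dogleg step or the unpreconditioned Steihaug–Toint step [17] for (2) with radius $\Delta_k$. Suppose that either $\Delta_k=\min\{\delta_k,c_1\|g_k\|\}$ for all $k$, or $\Delta_k=\delta_k$ for all $k$ and (H2) holds. Then (H4) holds.*

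**Proof.** Drop the index $k$. We claim that $d^TBd\le u$, and that
$$\|Bd\|\ge\tfrac12\|g\|\quad\text{or}\quad u\ge\tfrac12\|g\|\Delta. \tag{6}$$

The exact solution satisfies $(B+\lambda I)d=-g$ with $\lambda\ge0$ and $\lambda(\Delta-\|d\|)=0$. Thus $u=d^TBd+\lambda\|d\|^2$. If $\|Bd\|<\frac12\|g\|$, then $\lambda\|d\|>\frac12\|g\|$ and $\|d\|=\Delta$, which gives (6).

For the other solvers there are two cases. In the first, $d=-tg$ with $\|d\|=\Delta$ and $0<t\le\|g\|^2/g^TBg$, and the claim is immediate. In the second, $d$ is a convex combination of minimizers $v$ of the model over subspaces containing $g$. Each such $v$ satisfies $g^T(g+Bv)=0$ and $v^TBv+g^Tv=0$. By convexity, $g^TBd=-\|g\|^2$ and $d^TBd\le u$. In particular $\|Bd\|\ge\|g\|$, and the claim follows.

Consequently $\mathrm{pred}\ge u/2$. The first alternative in (6) gives $u\ge d^TBd=\|Bd\|^2/b\ge\|g\|^2/(4b)$, so either alternative gives the last inequality in (H4). Finally, under (H2) we have $m\|d\|^2\le u$, whence $\|d\|\le\|g\|/m$. □

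**Lemma 2.2.** *Suppose that (H1) and (H4) hold. Then Step 4 is well defined, $x_k\in L(x_0)$, and $p_k:=R_k-f_{k+1}>0$. Moreover,*
$$\|s_k\|\ge c\|g_k\|/h_k,\qquad \|g_k\|^2\le Ch_k^2p_k,\qquad \|s_k\|^2\le Ch_kp_k. \tag{7}$$
*In addition:*

*(a) If $\hat\rho_k\ge\mu_1$, or if (H2) holds, then $\|g_k\|^2\le Ch_kp_k$.*

*(b) If (H2) holds, then $\|d_k\|^2+\|s_k\|^2\le Cp_k$.*

*(c) If $\hat\rho_k<\mu_2$, then $h_k\le C(1+b_k)$.*

**Proof.** Suppose that $x_0,\dots,x_k\in L(x_0)$. For $0\le\alpha\le\max\{1,\bar\alpha\}$,
$$f(x_k+\alpha d_k)\le f_k-\alpha u_k+\tfrac12M\alpha^2\|d_k\|^2. \tag{8}$$
Since $R_k\ge f_k$, the test (3) is passed once $\alpha\le2(1-\beta)u_k/(M\|d_k\|^2)$. In both cases of Step 4 we therefore have
$$c\min\{1,u_k/\|d_k\|^2\}\le\alpha_k\le C,\qquad p_k\ge c\,\alpha_ku_k>0. \tag{9}$$
In particular $f_{k+1}<R_k\le f_0$, which continues the induction.

By (H4), $u_k\ge\kappa\|g_k\|^2/h_k$. Together with $u_k/\|g_k\|\le\|d_k\|\le c_1\|g_k\|$, this shows that both $\|d_k\|$ and $u_k/\|d_k\|$ are at least $c\|g_k\|/h_k$. The first inequality in (7) now follows from (9). We also obtain
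$$\alpha_k\ge c/h_k,\qquad \alpha_k\|g_k\|^2\le Ch_kp_k .$$
These give the other two inequalities in (7), because $\|s_k\|^2\le c_1^2\alpha_k^2\|g_k\|^2$.

Under (H2), the inequality $\mathrm{pred}_k>0$ implies $m\|d_k\|^2\le2u_k$, so $\alpha_k\ge c$ by (9). If $\hat\rho_k\ge\mu_1$, then $\alpha_k=1$. Statements (a) and (b) follow.

For (c), we may assume that $r_k\ge1+b_k$. Then (H4) gives $u_k\ge\kappa\|g_k\|\delta_k\ge\kappa r_k\|d_k\|^2$. On the other hand, (8) and $\mathrm{pred}_k\le u_k$ show that $\hat\rho_k<\mu_2$ forces $(1-\mu_2)u_k<\frac12M\|d_k\|^2$. Hence $r_k\le C$. □

We next replace the function values by a decreasing sequence. Let
$$F_k=\max\{f_j:\max(0,k-N)\le j\le k\},\qquad e_k=F_k-f_k .$$
Since $f_{k+1}<R_k\le F_k$, the sequence $F_k$ is nonincreasing, and by (H1) it has a finite limit $f^*$. Define
$$V_k=\sum_{i=0}^N(F_{k+i}-f^*),\qquad D_k=V_k-V_{k+1}.$$

**Lemma 2.3.** *Suppose that (H1) and (H4) hold. Then*
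$$D_k\ge c(e_k+p_k). \tag{10}$$
*Consequently $V_k$ decreases strictly to zero, $\sum_kD_k<\infty$, and $|f_k-f^*|\le CV_k$.*

**Proof.** Put $\omega=1-\eta_{\max}$. For every $j$ we have $R_j\le F_j-\omega e_j$. Hence $F_k-f_{k+1}\ge\omega e_k+p_k$, and for $j>k$,
$$F_k-f_{j+1}\ge F_k-F_j+\omega(F_j-f_j)\ge\omega(F_k-f_j).$$
It follows that $F_k-f_{k+i}\ge\omega^{N+1}(e_k+p_k)$ for $1\le i\le N+1$. Since $D_k=F_k-F_{k+N+1}$, this proves (10). Finally, $f_k-f^*\le V_k$ and $f^*-f_k\le e_k\le CD_k\le CV_k$. □

**Lemma 2.4.** *Suppose that (H1) and (H4) hold.*

*(a) The safeguarded update satisfies (5) for every $k$, with $(2M+\tau_k)^2/\tau_k$ in place of $Q$. If $\tau_k$ is constant, (H5) holds with $U$ the set of all indices.*

*(b) Under (H2), the plain update satisfies (H5) with $U=\{k:y_k^Ts_k>0\}$.*

**Proof.** Since $s_k$ is parallel to $d_k$, formula (4) gives
$$\operatorname{tr}B_{k+1}=\operatorname{tr}B_k-b_k+\|z_k\|^2/z_k^Ts_k .$$
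Also $\|y_k\|\le M\|s_k\|$.

In (a) we have $z_k^Ts_k\ge\tau_k\|s_k\|^2$ and $\|z_k\|\le(2M+\tau_k)\|s_k\|$, which proves the assertion.

In (b), for $k\in U$ the secant equation gives $y_k^Ts_k=s_k^TB_{k+1}s_k\ge m\|s_k\|^2$. So (5) holds with $Q=M^2/m$. By Lemmas 2.2(b) and 2.3, $d_k\to0$ and $s_k\to0$. Let $k\to\infty$ outside $U$. Uniform continuity of the Hessian and $y_k^Ts_k\le0$ imply $d_k^T\nabla^2f(x_k)d_k\le o(\|d_k\|^2)$. Since $m\|d_k\|^2\le2u_k$, we obtain
$$f_k-f(x_k+d_k)\ge(1-o(1))u_k .$$
As $R_k\ge f_k$ and $\mathrm{pred}_k\le u_k$, we conclude that $\hat\rho_k\ge1-o(1)$. □

## 3. Convergence analysis

Let $\nu_k=1+\#\{j\in U:j<k\}$. The first lemma shows that $h_k$, which measures the harm done by the matrix and by the radius together, is bounded on average over $U$.

**Lemma 3.1.** *Suppose that (H1), (H4) and (H5) hold. There is $C_2\ge1$ such that, for all $k$,*
$$\sum_{j\in U,\ j<k}h_j\le C_2\nu_k,\qquad h_k\le C_2\nu_k. \tag{11}$$

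**Proof.** In every case of Step 5 we have $\delta_{k+1}\ge c\|s_k\|$. Since $\|g_{k+1}\|\le\|g_k\|+M\|s_k\|$,
$$r_{k+1}\le\|g_k\|/\delta_{k+1}+C .$$
If $\hat\rho_k\ge\mu_2$, then $\|g_k\|/\delta_{k+1}\le r_k/\gamma+\|g_k\|/\bar\delta$, and $\|g_k\|$ is bounded. If $\hat\rho_k<\mu_2$, then (7) and Lemma 2.2(c) give
$$\|g_k\|/\delta_{k+1}\le C\|g_k\|/\|s_k\|\le Ch_k\le C(1+b_k).$$
Hence there is $C_1>0$ such that
$$r_{k+1}\le r_k/\gamma+C_1(1+b_k)\ \text{ for all }k,\qquad r_{k+1}\le r_k/\gamma+C_1\ \text{ if }\hat\rho_k\ge\mu_2. \tag{12}$$

Let $r_*=C_1/(1-1/\gamma)$ and $\tilde r_k=\max\{r_k,r_*\}$. Since $r_*=r_*/\gamma+C_1$, the inequalities (12) also hold for $\tilde r_k$. In particular, $\tilde r_{k+1}\le\tilde r_k$ when $\hat\rho_k\ge\mu_2$. Define
$$W_k=\operatorname{tr}B_k+\frac{\tilde r_k}{2C_1}>0 .$$
For $k\in U$, (5) and (12) yield
$$W_{k+1}\le W_k+Q+\frac12-\frac{b_k}2-\frac{1-1/\gamma}{2C_1}\,\tilde r_k\le W_k+Q+1-c\,h_k. \tag{13}$$
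For all but finitely many $k\notin U$ we have $W_{k+1}\le W_k$. Summation gives
$$W_k+c\sum_{j\in U,\ j<k}h_j\le C\nu_k .$$
Since $b_k\le\operatorname{tr}B_k$, we also have $h_k\le1+CW_k$. This proves (11). □

Call an index $j\in U$ *good* if $h_j\le2C_2$. By (11), at most $\nu_k/2$ indices of $U$ below $k$ are not good. Therefore
$$\nu_k\le2+2\,\#\{j<k: j\text{ is good}\}. \tag{14}$$

This already gives the conclusion of [1, Theorem 3.5] under our assumptions. The argument follows the line of [4,7,8].

**Theorem 3.2.** *If (H1), (H4) and (H5) hold, then $\liminf_{k\to\infty}\|g_k\|=0$.*

**Proof.** If $U$ is finite, then $h_k$ is bounded by (11). If $U$ is infinite, there are infinitely many good indices by (14). In both cases $h_k$ is bounded along a subsequence. Along it, (7) and (10) give $\|g_k\|^2\le CD_k\to0$. □

The function $f$ has the *KL property* at $\bar x$ if there are $t_0>0$ and a continuous concave function $\varphi$ on $[0,t_0)$, with $\varphi(0)=0$, of class $C^1$ on $(0,t_0)$ and with $\varphi'>0$, such that
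$$\varphi'(f(x)-f(\bar x))\,\|\nabla f(x)\|\ge1$$
for all $x$ near $\bar x$ with $0<f(x)-f(\bar x)<t_0$. It has *exponent* $\theta\in[\frac12,1)$ at $\bar x$ if $\varphi(t)=Ct^{1-\theta}$ can be used. Any larger exponent below one is then also valid.

An analytic function has such an exponent at every point [18]. A $C^1$ function definable in an o-minimal structure has the KL property at every point [19,20]. The exponent is $\frac12$ at nonstationary points and at stationary points with nonsingular Hessian. We use the following assumption.

**(KL)** The function $f$ has the KL property at every point of $L(x_0)$.

**Lemma 3.3.** *Suppose that (H1), (H4) and (KL) hold, and let $\sigma=1/(2N+2)$. There is a function $\varphi$ as above such that, for all large $k$,*
$$D_k\ge cV_k\qquad\text{or}\qquad\varphi'(\sigma V_k)\|g_k\|\ge1. \tag{15}$$
*If $f$ has exponent $\theta$ at every point of $L(x_0)$, one can take $\varphi(t)=Ct^{1-\theta}$. If $f$ has some exponent at each point, one can do so for some $\theta\in(\frac12,1)$.*

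**Proof.** We use the covering argument of [21]. The cluster set of $\{x_k\}$ is compact, and $f=f^*$ on it by Lemma 2.3. Cover it by finitely many open KL neighbourhoods of its points, and let $\varphi$ be the sum of the corresponding functions. In the case of exponents, first raise them to a common value. Then $\varphi'(f_k-f^*)\|g_k\|\ge1$ for all large $k$ with $f_k>f^*$.

Note that $\frac12(F_k-f^*)\ge\sigma V_k$. If $e_k>\frac12(F_k-f^*)$, then (10) gives the first alternative in (15). Otherwise $f_k-f^*\ge\sigma V_k>0$, and the second alternative follows because $\varphi'$ is nonincreasing. □

We now group the iterations according to the size of $V_k$. Put
$$k_i=\min\{k:V_k\le2^{-i}\},\qquad I_i=\{k:k_i\le k<k_{i+1}\}.$$
For $k\in I_i$ we have $2^{-i-1}<V_k\le2^{-i}$, and
$$\sum_{k\in I_i}D_k\le2^{-i}. \tag{16}$$
Fix $i_0\ge1$ so large that $2^{-i_0}<t_0$ and (15) holds for $k\ge k_{i_0}$. For $i\ge i_0$, set
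$$w_i=2^{-i/2}+2^{-i}\varphi'(\sigma2^{-i-1}).$$

**Lemma 3.4.** *Suppose that (H1), (H4) and (KL) hold. Then $\sum_iw_i<\infty$. Moreover, there is $C$ such that, for all $\Lambda\ge1$ and $i\ge i_0$,*
$$\#\{k\in I_i:h_k\le\Lambda\}\le C\Lambda^22^iw_i^2. \tag{17}$$

**Proof.** Concavity gives $\frac t2\varphi'(t)\le\varphi(t)-\varphi(t/2)$. With $t=\sigma2^{-i-1}$ the right sides telescope, so $\sum_i w_i<\infty$.

If $k\in I_i$ and $h_k\le\Lambda$, then (7), (10) and (15) imply
$$D_k\ge c\Lambda^{-2}\min\{2^{-i},\ \varphi'(\sigma2^{-i-1})^{-2}\}.$$
By (16), the number of such $k$ is at most
$$C\Lambda^2\max\{1,\ 2^{-i}\varphi'(\sigma2^{-i-1})^2\}\le C\Lambda^22^iw_i^2 .\qquad\square$$

We can now prove the main result.

**Theorem 3.5.** *Suppose that (H1), (H4), (H5) and (KL) hold. Then*
$$\sum_{k\in U}\|s_k\|<\infty\qquad\text{and}\qquad\lim_{k\to\infty}\|g_k\|=0 .$$
*If only finitely many indices lie outside $U$, then $\sum_k\|s_k\|<\infty$ and $\{x_k\}$ converges to a stationary point.*

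**Proof.** Apply (14) with $k=k_{i+1}$ and (17) with $\Lambda=2C_2$. The indices below $k_{i_0}$ are absorbed into the constant, because $2^lw_l^2\ge1$. We get
$$\nu_{k_{i+1}}\le C\sum_{l=i_0}^i2^lw_l^2. \tag{18}$$
Let $\varepsilon_i=(2^{-i}\nu_{k_{i+1}})^{1/2}$. By (18),
$$\varepsilon_i\le C\sum_{l=i_0}^i2^{-(i-l)/2}w_l .$$
Summing over $i$ and exchanging the sums, we obtain
$$\sum_{i\ge i_0}\varepsilon_i\le C\sum_{l\ge i_0}w_l<\infty. \tag{19}$$

By (7) and (10), $\|s_k\|\le C\sqrt{h_kD_k}$ at every iteration, good or not. The Cauchy–Schwarz inequality, (11) and (16) give
$$\sum_{k\in U\cap I_i}\|s_k\|\le C\Big(\sum_{k\in U\cap I_i}h_k\Big)^{1/2}\Big(\sum_{k\in I_i}D_k\Big)^{1/2}\le C\varepsilon_i. \tag{20}$$
Hence $\sum_{k\in U}\|s_k\|<\infty$.

If finitely many indices lie outside $U$, then $\{x_k\}$ is a Cauchy sequence. Its limit is stationary by Theorem 3.2.

Suppose instead that infinitely many indices lie outside $U$. For a large $k\notin U$ with $k\in I_i$, we have $\hat\rho_k\ge\mu_2$. Lemma 2.2(a), (10) and (11) then show that
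$$\|g_k\|^2\le Ch_kD_k\le C\nu_kV_k\le C\varepsilon_i^2 .$$
By (19), $g_k\to0$ as $k\to\infty$ outside $U$. For an arbitrary $k$, let $k'$ be the first index outside $U$ with $k'\ge k$. Then
$$\|g_k\|\le\|g_{k'}\|+M\sum_{j\in U,\ j\ge k}\|s_j\|\to0 .\qquad\square$$

**Theorem 3.6.** *Suppose that (H1), (H4) and (H5) hold, and that $f$ has exponent $\theta\in[\frac12,1)$ at every point of $L(x_0)$.*

*(a) Suppose that finitely many indices lie outside $U$, and let $x^*=\lim x_k$. If $\theta=\frac12$, then $f_k\to f^*$ and $x_k\to x^*$ R-linearly. If $\theta>\frac12$, then*
$$|f_k-f^*|=O\big(k^{-1/(2\theta-1)}\big),\qquad\|x_k-x^*\|=O\big(k^{-(1-\theta)/(2\theta-1)}\big).$$

*(b) If (H2) holds and $\theta<\frac34$, then $\sum_k\|s_k\|<\infty$ and $\{x_k\}$ converges to a stationary point, whatever the set $U$.*

**Proof.** Here $2^lw_l^2\le C2^{(2\theta-1)l}$. If $\theta>\frac12$, then (18) gives
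$$\varepsilon_i\le C2^{-(1-\theta)i},\qquad \nu_k\le CV_k^{1-2\theta}\quad(k\ge k_{i_0}). \tag{21}$$
If $\theta=\frac12$, it gives $\nu_{k_{i+1}}\le Ci$.

(a) We have $\nu_k\ge k-C$. By (20), $\|x_k-x^*\|\le C\sum_{l\ge i}\varepsilon_l$ for large $k\in I_i$.

If $\theta>\frac12$, then (21) yields $V_k=O(k^{-1/(2\theta-1)})$ and $\|x_k-x^*\|\le CV_k^{1-\theta}$. If $\theta=\frac12$, then $i\ge ck$ for $k\in I_i$, while $V_k\le2^{-i}$ and $\varepsilon_l\le C\sqrt l\,2^{-l/2}$. In both cases the assertions follow, using $|f_k-f^*|\le CV_k$.

(b) After increasing $\theta$ if necessary, we may assume that $\frac12<\theta<\frac34$. Let $k$ be large. By Lemma 2.2(a),(b), (10) and (11),
$$\|s_k\|^2\le CD_k,\qquad\|g_k\|^2\le C\nu_kD_k .$$
Together with (21), these imply $\|s_k\|\|g_k\|\le CV_k^{1/2-\theta}D_k$.

In the second alternative of (15), $\|g_k\|\ge cV_k^\theta$, and so
$$\|s_k\|\le CV_k^{1/2-2\theta}D_k. \tag{22}$$
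In the first alternative, $\|s_k\|\le C\sqrt{D_k}\le CV_k^{-1/2}D_k$. This also implies (22), because $V_k\le1$ and $\theta>\frac12$.

The right side of (22) is at most $C\int_{V_{k+1}}^{V_k}t^{1/2-2\theta}\,dt$. These integrals have a finite sum since $\theta<\frac34$. The limit of $\{x_k\}$ is stationary by Theorem 3.2. □

A fixed safeguard may remain active near a minimizer with small curvature. The next theorem allows it to tend to zero.

**Theorem 3.7.** *Suppose that (H1) and (H4) hold, and that $f$ has some exponent below one at each point of $L(x_0)$. Suppose that (5) holds for every $k$ with $Q$ replaced by $Q_k$, where $Q_k\ge1$ is nondecreasing and $Q_k=O(k^\epsilon)$ for every $\epsilon>0$. Then $\sum_k\|s_k\|<\infty$ and $\{x_k\}$ converges to a stationary point.*

**Proof.** Inequality (13) holds with $Q_k$ in place of $Q$. Thus there is $C_3\ge1$ with $\sum_{j<k}h_j\le C_3kQ_k$ for $k\ge1$. At least $k/2$ of the indices $j<k$ therefore satisfy $h_j\le2C_3Q_k$. By (7) and (10),
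$$\min_{j<k}\|g_j\|^2\le CQ_k^2/k\to0 .$$
As no $g_j$ vanishes, $\liminf\|g_k\|=0$.

Take $\theta\in(\frac12,1)$ from Lemma 3.3. Applying (17) with $\Lambda=2C_3Q_{k_{i+1}}$ to the blocks $I_{i_0},\dots,I_i$ gives
$$k_{i+1}\le CQ_{k_{i+1}}^2\,2^{(2\theta-1)i}.$$
Choose $\epsilon\in(0,\frac12)$ so small that $\zeta=(2\theta-1)(1+\epsilon)/(1-2\epsilon)<1$. Since $Q_k\le Ck^\epsilon$ for $k\ge1$, we get $k_{i+1}Q_{k_{i+1}}\le C2^{\zeta i}$. As in (20),
$$\sum_{k\in I_i}\|s_k\|\le C\big(2^{-i}k_{i+1}Q_{k_{i+1}}\big)^{1/2}\le C2^{-(1-\zeta)i/2}.$$
The right side is summable. Hence $\{x_k\}$ converges, and its limit is stationary. □

Combining these theorems with Lemmas 2.1 and 2.4 gives the results announced in the introduction.

**Corollary 3.8.** *Suppose that (H1) and (KL) hold, and that the trial steps are computed as in Lemma 2.1.*

*(a) For the safeguarded update with constant $\tau_k$, the iterates have finite length and converge to a stationary point. If $f$ has exponent $\theta$ throughout $L(x_0)$, the rates of Theorem 3.6(a) hold.*

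*(b) If $f$ is analytic, the iterates of the safeguarded method with $\tau_k=1/\ln(k+2)$ also have finite length and converge to a stationary point.*

*(c) For the plain update under (H2), $\|g_k\|\to0$. The iterates have finite length and converge to a stationary point if finitely many updates are skipped, or if $f$ has an exponent $\theta<\frac34$ throughout $L(x_0)$.*

With the radius $\min\{\delta_k,c_1\|g_k\|\}$, parts (a) and (b) assume nothing about the matrices beyond $B_0\succ0$. In (b), if the Hessian at the limit is positive definite, then $z_k=y_k$ for all large $k$, so the safeguard is eventually inactive.

## 4. The role of the trace inequality

Inequality (5) implies $\|B_k\|=O(k)$, which is the hypothesis of [4]. The following example shows that this growth bound cannot replace (5), even under (H2) and with exponent $\frac12$.

Identify $\mathbf R^2$ with $\mathbf C$. Let $f(x)=(|x|^2-1)^2/128$, $|x_0|^2=2$ and $\delta_0=\bar\delta=1$. Put $a_k=1/(k+1)$. In the orthonormal basis $g_k/|g_k|$, $\mathrm ig_k/|g_k|$, take
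$$B_k^{-1}=\begin{pmatrix}2a_k&\sqrt{a_k}\\ \sqrt{a_k}&2\end{pmatrix}.$$
Then $\frac13I\preceq B_k\preceq(k+1)I$.

Suppose that $t_k=|x_k|^2-1\in(0,1]$, and put $\xi_k=t_k/32$, so that $g_k=\xi_kx_k$. The Newton step $d_k=-(2a_k+\mathrm i\sqrt{a_k})g_k$ has norm less than one, so it solves (2). At $x_k+d_k$, the quantity $|x|^2-1$ equals
$$t_{k+1}=t_k-(1+t_k)a_k\xi_k\chi_k,\qquad\chi_k=4-4a_k\xi_k-\xi_k\in[3,4].$$
Hence $(1-a_k/4)t_k\le t_{k+1}\le(1-3a_k/32)t_k$. Since $\mathrm{pred}_k=a_k\xi_k^2(1+t_k)$,
$$\hat\rho_k\ge\frac{(t_k+t_{k+1})\chi_k}{4t_k}\ge\frac{21}{16}.$$

By induction, every step is accepted and the radius stays equal to one. Moreover $t_k\to0$ and $t_k\ge c(k+1)^{-1/4}$. The argument of $x_k$ decreases at each step by
$$\arctan\frac{\sqrt{a_k}\,\xi_k}{1-2a_k\xi_k}\ge c(k+1)^{-3/4}.$$
These angles tend to zero and have an infinite sum. Every point of the unit circle is therefore a cluster point of $\{x_k\}$.

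## 5. Conclusions

For the nonmonotone trust-region line search method with a fixed radius enlargement and steps satisfying (H4), the spectral bounds of [1] can be replaced by a trace inequality that safeguarded BFGS updates satisfy automatically. On KL functions with a bounded level set, the safeguarded method then has finite length and converges to a stationary point. For the plain update, uniform positive definiteness suffices for all cluster points to be stationary.

Two questions are not settled here. Without the KL property we prove only $\liminf\|g_k\|=0$. For the plain update with infinitely many skipped updates, we do not know whether the restriction $\theta<3/4$ is needed for convergence of the iterates.
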